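# Sharp growth of the fluctuation and the time horizon of the mean field limit at depth $L$

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of width $N$ with mean field training stays within $O(N^{-1/2})$ of its infinite-width limit on any bounded time interval $[0,T]$. The constant in this estimate decides how long the limit describes the network. For multilayer networks its dependence on $T$ has not been identified, and it has been unclear whether depth changes this dependence or only complicates the proofs.

We show that at depth $L$, in the setting of Pham and Nguyen, the worst-case width-scaled variance of the output is $\exp(\Theta(T^L))$. The mean field limit is therefore accurate up to times of order $(\log N)^{1/L}$, and in general no longer. The lower bound holds for tanh networks with a convex loss, two input coordinates and initial weights in $[-1,1]$. For convex losses whose limiting risk is $O(t^{-\alpha})$ up to time $T$, with $\alpha\in(0,2)\setminus\{1\}$, the sharp power of $T$ becomes $2-\alpha+(L-2)(1-\alpha)_+$.

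Convergence to zero risk does not by itself prevent this growth. For each $\epsilon>0$, we give one fixed problem with i.i.d. initialization whose risk tends to zero while its limiting variance grows faster than $\exp(t^{L-\epsilon})$.

## 1 Introduction

The mean field (MF) limit replaces the training of a wide network by a deterministic evolution. Nguyen and Pham [6] constructed this limit at every depth. In [8] they identified the fluctuation around it and bounded its width-scaled variance on $[0,T]$ by an unspecified constant $K_T$. They also proved that the limiting variance vanishes in the long run if training converges fast enough. Where the time dependence has been tracked, as for three layers in [7], the bound has the form $\exp(KT^K)$ with an unspecified power.

More is known for shallow networks. Under hypotheses different from ours, Mei, Misiakiewicz and Montanari [5] obtain $e^{KT}$ with frozen output weights and $e^{KT^3}$ with trained ones. Fast decay of the risk gives bounds uniform in time [1, 2]. The closest work is by Wang and Yang [11]. For two layers with frozen output weights and risk $O(t^{-\alpha})$, $0<\alpha<2$, they show that sampling errors are amplified by at most $\exp(Kt^{1-\alpha/2})$, and they attain this rate. Their amplification is slower than exponential. For Vlasov systems, instabilities at times of order $\log N$ appear in [4].

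These lower bounds leave open whether a deep network can leave its limit sooner than a shallow one. We show that each added layer shortens the time horizon.

**Contributions.** For $0\le\alpha<2$, let
$$\gamma=\gamma(L,\alpha)=2-\alpha+(L-2)(1-\alpha)_+ .$$
In Section 3 we show, for $\alpha\ne1$, that the best possible $K_T$ under risk decay $t^{-\alpha}$ is $\exp(\Theta(T^\gamma))$ **(Theorems 1 and 2)**. With no decay assumed, $\gamma=L$. Depth enters the exponent exactly when $\alpha<1$. Both bounds hold at finite width, and together they identify the horizon $(\log N)^{1/L}$ **(Corollary 3)**.

In Section 4 we consider the variance reduction theorem of [8]. We give a fixed problem that satisfies all its hypotheses except the rate of convergence. Its risk tends to zero, yet its variance grows almost as fast as Theorem 1 permits **(Theorem 4)**.

**Limitations and potential extensions.** These are worst-case results for gradient flow. Our hard initializations have finitely many neuron types, and we prove no lower bound for Gaussian initialization. The problem in Theorem 2 depends on $T$ and obeys the decay bound only on $[0,T]$. The problem in Theorem 4 is fixed, but its exponent is $\gamma-\alpha$, with $\alpha$ small. At $\alpha=1$ and $L\ge3$, the exponents in our two bounds differ by a power of $\log T$.

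**Notations.** The constants $K,c>0$ may change between occurrences. Unless stated otherwise, they depend only on $L$, $\alpha$ and the constant $K_0$ below. We write $f\asymp g$ for $cg\le f\le Kg$. Norms $\|\cdot\|_p$ and inner products refer to the relevant probability measure, which is uniform on a finite layer, and $\|\cdot\|=\|\cdot\|_2$. Expectations over the data, a uniform neuron index and the initialization are $\mathbb E_Z$, $\mathbb E_J$ and $\mathbf E$.

## 2 Background on multilayer MF training and assumptions

**Mean field limit.** Let $L\ge2$. A neuronal embedding [6] consists of probability spaces $(\Omega_i,P_i)_{0\le i\le L}$, with $\Omega_0$ and $\Omega_L$ singletons, and initial weights $w_i^0$ on $\Omega_{i-1}\times\Omega_i$. The weight $w_1$ takes values in $\mathbb R^d$ and acts on inputs by the inner product. For $i\geq2$, the weight $w_i$ is real and acts as an integral operator from $L^2(P_{i-1})$ to $L^2(P_i)$.

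Starting from $\sigma_0=x$ and $B_L=1$, define
$$H_i=w_i\sigma_{i-1},\qquad \sigma_i=\varphi_i(H_i),\qquad D_i=\varphi_i'(H_i)B_i,\qquad B_{i-1}=w_i^*D_i .$$
The output is $\hat y=\sigma_L$. Given data $Z=(X,Y)$ and a loss $\mathcal L\ge0$, the weights follow
$$\partial_tw_i(c,c')=-\mathbb E_Z\big[r\,\sigma_{i-1}(c)D_i(c')\big],\qquad r=\partial_2\mathcal L(Y,\hat y).\tag{1}$$
This is the $L^2$ gradient flow of the risk $\mathcal R=\mathbb E_Z\mathcal L(Y,\hat y)$. Hence $\partial_t\mathcal R=-\|\partial_tw\|^2$, and
$$\int_{s}^{s'}\|\partial_tw\|\,dt\le\sqrt{(s'-s)\mathcal R(s)}.\tag{2}$$

**Finite network.** In each hidden layer, sample $C_i(1),\dots,C_i(N)$ from $P_i$, all independently. The network $\mathbf w$ solves (1) with the uniform measure on $[N]$, starting from $\mathbf w_i(0;k,j)=w_i^0(C_{i-1}(k),C_i(j))$. Its output is $\hat{\mathbf y}$. We study
$$V_N(t)=N\,\mathbf E\|\hat{\mathbf y}(t)-\hat y(t)\|^2,\qquad V^*(t)=\lim_{N\to\infty}V_N(t).$$

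**Assumptions.** The first assumption is that of [8]. Under it, (1) has a unique solution [6].

**Assumption A.** We have $|X|\le K_0$, and $|\varphi_i|\le K_0$ for $i<L$. The functions $\varphi_i'$, $\varphi_i''$, $\partial_2\mathcal L(y,\cdot)$ and $\partial_2^2\mathcal L(y,\cdot)$ are $K_0$-bounded and $K_0$-Lipschitz. Each $L^2(P_i)$ is separable, and $\|w_i^0\|_p\le K_0\sqrt p$ for all $p\ge1$.

**Assumption B.** We have $\mathcal R(t)\le K_0(1+t)^{-\alpha}$ on $[0,T]$. If $\alpha>0$, then also $\partial_2^2\mathcal L\ge-K_0\sqrt{\mathcal L}$.

For $\alpha=0$, Assumption B only bounds the initial risk. Every convex loss satisfies its second condition.

Fix a smooth, even, convex Huber loss $\ell$, equal to $z^2/2$ on $[-2,2]$ and affine on $[3,\infty)$. A *tanh problem* has $d=2$, tanh hidden activations, $\varphi_L(h)=h$, loss $\ell(y'-y)$, $|X|\le2$, $|Y|\le1$, and all initial weight entries in $[-1,1]$. Such problems satisfy Assumption A with an absolute $K_0$.

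## 3 Growth of the fluctuation with time and depth

### 3.1 Upper bound

**Theorem 1.** *Let $\alpha\in[0,2)\setminus\{1\}$ and $T\ge2$. Under Assumptions A and B, for every $N\ge1$,*
$$\sup_{t\le T}V_N(t)\le\exp(KT^\gamma).$$
*For $\alpha=1$, the same holds with $T(1+\log T)^{2L-4}$ in place of $T^\gamma$.*

### 3.2 Matching lower bound

**Theorem 2.** *Let $L\ge2$ and $\alpha\in[0,2)$. For every large $T$, there is a tanh problem of depth $L$ with $O(\log T)$ data points and $\mathcal R(0)\le2T^{-\alpha}$, and there is a time $t_*\le T$, such that*
$$V^*(t_*)\ge\exp(cT^\gamma)$$
*and, for every $N$,*
$$\mathbf P\Big(\|\hat{\mathbf y}(t_*)-\hat y(t_*)\|^2\ge cT^{-\alpha}\Big)\ge1-N\exp(-cT^\gamma).$$

Since the risk decreases, these problems satisfy Assumption B with $K_0=8$. At widths well below $\exp(cT^\gamma)$, the squared discrepancy between the network and its limit is at least a constant fraction of the whole risk.

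Taking $\alpha=0$ and $T$ a suitable multiple of $(\log N)^{1/L}$ in each theorem gives the horizon.

**Corollary 3.** *Let $N$ be large.*

1. *If Assumption A holds and $\mathcal R(0)\le K_0$, then $\mathbf E\|\hat{\mathbf y}(t)-\hat y(t)\|^2\le N^{-1/2}$ for all $t\le c(\log N)^{1/L}$.*
2. *For some tanh problem and some $t\le K(\log N)^{1/L}$, we have $\|\hat{\mathbf y}(t)-\hat y(t)\|\ge c$ with probability at least $1-1/N$.*

### 3.3 A heuristic for the exponent and discussion

**A heuristic argument.** Set
$$A=T^{1-\alpha/2},\qquad M=T^{(1-\alpha)_+/2},\qquad \Lambda=AM^{L-2},\qquad\text{so that }\Lambda^2=T^\gamma.\tag{3}$$
By (2), a whole layer moves by at most order $M$ in $L^2$. A single neuron can move much further, because it is limited only by the accumulated residual $\int_0^T\sqrt{\mathcal R}\lesssim A$.

Consider a neuron in layer $i$. The backward signal in layer $i+1$ has norm up to $M^{L-i-1}$. The neuron's outgoing weights can therefore reach $AM^{L-i-1}$, and its value of $B_i$ can reach $AM^{2(L-i-1)}$. A unit perturbation of the weights moves $H_i$ by up to $M^{i-1}$, and the curvature of $\varphi_i$ squares this factor. The Hessian of the output is thus at most of order $AM^{2L-4}$, whichever $i$ we chose. Integrating against the residual gives $\Lambda^2$.

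Our example for $L\geq3$ and $\alpha\leq1$ attains these bounds together. A fraction $1/T$ of the last hidden layer carries the output. Inputs spread over dyadic scales keep every layer growing as fast as (2) allows. A few symmetric inputs then place the first layer at a saddle, whose instability is amplified by all the layers above it.

**Technical difficulties.** For $\alpha=0$, bounding every initial weight by $K\sqrt{\log N}$ would cost a factor $\exp(KT^{L-1}\sqrt{\log N})$, which gives the wrong horizon when $L\geq3$. We instead estimate neurons with large initial weights one at a time. For the lower bound, a large Hessian is not enough: the sampling error must excite the unstable direction, and the output must reveal it.

Several ingredients come from earlier work.

- The coupling and the truncation of sub-Gaussian tails follow [10, 6, 8].
- Discarding the positive part of the Hessian follows [1, 2, 11].
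- Energy dissipation is used to bound weight growth in [12], and balanced growth across layers is familiar from linear networks [9].
- Rare neurons can separate a network from its limit, as noted in [3, Section 5.3].
- An imbalance between neuron types starts the instability in [11], as it does in Theorem 4.

## 4 Divergence of the output variance under global convergence

Suppose that $\mathbb E_Z[\partial_2^2\mathcal L\mid X]$ is a positive constant at every predictor with $\mathbb E_Z[r\mid X]=0$. Under this condition and Assumption A, [8, Theorem 10] states that $V^*(t)\to0$ if $\int_0^\infty t^{2+\delta}\|\mathbb E_Z[r\mid X]\|\,dt<\infty$ for some $\delta>0$. The curvature condition holds for the loss $\ell$ with deterministic labels. The next theorem shows what can happen when only the rate is dropped.

**Theorem 4.** *Let $L\ge2$ and let $\alpha>0$ be sufficiently small. Take tanh hidden activations, $\varphi_L(h)=\tanh(h-1)$ and the loss $\ell$. There are a bounded input distribution on $\mathbb R^2$, deterministic labels and a bounded i.i.d. initialization such that, for all $t\ge0$,*
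$$\mathcal R(t)\asymp(1+t)^{-\alpha},\qquad V^*(t)\ge c\exp\big(ct^{L(1-\alpha)}\big).$$
*Moreover, with probability $1-O(N^{-1/2})$, there is a time $t\le K(\log N)^{1/(L(1-\alpha))}$ at which $\|\hat{\mathbf y}(t)-\hat y(t)\|\ge(\log N)^{-K}$.*

Thus the power $L$ in Theorem 1 cannot be lowered, even for fixed problems whose MF limit reaches zero risk at a polynomial rate. The convergence here is in function space; the weights grow like $t^{(1-\alpha)/2}$.

---

The proofs are organized as follows.

- Appendix A proves the upper bound, Theorem 1.
- Appendix B builds the problems in Theorem 2.
- Appendix C builds the fixed problem in Theorem 4.

## A Upper bound on the fluctuation: Proof of Theorem 1

We use (3), with $M=1+\log T$ when $\alpha=1$. The goal is $V_N\le\exp(K\Lambda^2)$. Note that $M^2\le KA$ and $\log T\le K\Lambda^2$. Since $T\ge2$, factors $T^K$ absorb constants.

Because $\mathcal L\ge0$ has a bounded second derivative, $|\partial_2\mathcal L|\le K\sqrt{\mathcal L}$. Hence $\sqrt{\mathcal L}$ is $K$-Lipschitz in its second argument. All bounds below are uniform in $t\le T$ and $|x|\le K_0$.

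### A.1 A priori and sampling estimates

**Lemma 5.** *Let $W_i=|w_i^0|+\int_0^T|\partial_tw_i|\,dt$ and $\bar B_i=\sup_{t,x}|B_i|$. Then $\|W_i\|\le KM$, and $\|W_i\|_p+\|\bar B_i\|_p\le T^{K_p}$ for $p\ge2$.*

*Proof.* For the first bound, sum (2) over the intervals $[2^k-1,2^{k+1}-1]\cap[0,T]$. For the second, induct downward from $\bar B_L=1$, using
$$\|W_i\|_p\le K\sqrt p+KT\|\bar B_i\|_p,\qquad \|\bar B_{i-1}\|_p\le K\|W_i\|_p\|\bar B_i\|.\qquad\square$$

Let $\tilde w(t)$ and $\tilde W$ be $w(t)$ and $W$ evaluated at the sampled neurons. Other quantities with a tilde are computed in the finite network with weights $\tilde w(t)$, whose output is $\tilde y$. Define the defect $\mathsf e=\partial_t\tilde w+\nabla\mathcal R_N(\tilde w)$, where $\mathcal R_N$ is the finite network's risk.

**Lemma 6.** *Every entry of $\mathsf e(t)$, and $\tilde y(t,x)-\hat y(t,x)$, has $L^p(\mathbf P)$ norm at most $T^{K_p}N^{-1/2}$.*

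*Proof.* The difference $\tilde H_i(j)-H_i(C_i(j))$ vanishes for $i=1$. For $i>1$, it is the sum of
$$\frac1N\sum_k\tilde w_i(k,j)\sigma_{i-1}(C_{i-1}(k))-H_i(C_i(j))$$
and
$$\frac1N\sum_k\tilde w_i(k,j)\big[\tilde\sigma_{i-1}(k)-\sigma_{i-1}(C_{i-1}(k))\big].$$
Given $C_i(j)$, the first term is an average of centered i.i.d. variables. The Marcinkiewicz–Zygmund inequality and Lemma 5 give the required bound for it. The second is bounded by Hölder's inequality, Lemma 5 and induction with exponent $2p$.

The same decomposition applies downward to $\tilde B_i-B_i$, together with
$$|\tilde D_i-D_i|\le K|\tilde B_i-B_i|+K|B_i||\tilde H_i-H_i|.$$
Finally, $\mathsf e_i=\mathbb E_Z[\tilde r\tilde\sigma_{i-1}\tilde D_i-r\sigma_{i-1}D_i]$, and Hölder's inequality applies once more. $\square$

Put $\mathcal E=\int_0^T\sum_i\|\mathsf e_i\|_4\,dt$, so that $\mathbf E\mathcal E^2\le T^K/N$. For a small $c$ and a large $K_1$ chosen later, let $\mathcal G$ be the event that, for all $i$:

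- (a) $\mathbb E_J\exp(c|\tilde w_i(0)|^2)\le K$ and $\|\tilde W_i\|\le KM$;
- (b) $\int_0^T\big(\|\mathsf e_i\|_\infty+\mathbb E_Z|\tilde y-\hat y|\big)dt\le1$;
- (c) $\mathcal E\le\exp(-K_1\Lambda^2)$.

The average of $f(C_{i-1}(k),C_i(j))$ over $k,j$ has variance at most $2\|f\|^2/N$. So (a) fails with probability at most $T^K/N$, by Chebyshev's inequality and Lemma 5. Since $\mathsf e_i$ has at most $N^2$ entries, Lemma 6 with $p=6$ gives the same bound for (b). Markov's inequality handles (c). Altogether,
$$\mathbf P(\mathcal G^c)\le T^K\exp(2K_1\Lambda^2)/N.\tag{4}$$

### A.2 Stability on the good event

Work on $\mathcal G$. Let $\delta$ denote a quantity computed from $\mathbf w$ minus the same quantity computed from $\tilde w$, and put $\Delta=\|\delta w\|$. We argue until $\Delta$ first reaches $T^{-L}$, or until time $T$. The constants in Steps 1–3 do not depend on $K_1$.

**Step 1: sizes of the weights.** Both systems have layer norms at most $KM$. Therefore
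$$\|D_i\|\le KM^{L-i},\qquad\|\delta H_i\|\le KM^{i-1}\Delta,\qquad|\delta y|\le KM^{L-1}\Delta\le K/T.\tag{5}$$
Set $\varrho(t)=(1+t)^{-\alpha/2}+\mathbb E_Z|\tilde y-\hat y|$. Then $\int_0^T\varrho\le KA$. Also, $\mathbb E_Z\sqrt{\mathcal L(Y,y')}\le K\varrho$ whenever $y'$ lies between $\tilde y$ and $\hat{\mathbf y}$. In particular, $\mathbb E_Z|r|\le K\varrho$ in both systems.

For a neuron $j$ in a layer $i<L$, define
$$q=q_i(j)=1+\|\tilde w_i(0;\cdot,j)\|+\|\tilde w_{i+1}(0;j,\cdot)\|,$$
$$u=u_i(j)=\|\delta w_i(\cdot,j)\|+\|\delta w_{i+1}(j,\cdot)\|.$$
By (a) and Jensen's inequality, $\mathbb E_J\exp(c_1q^2)\le K$ for some $c_1>0$. Also $\|u_i\|\le2\Delta$.

Integrating (1), and using (b) for $\tilde w$, gives the following bounds in both systems, each from the one before:
$$\begin{aligned}\|w_{i+1}(j,\cdot)\|&\le K(q+AM^{L-i-1}),\\ |B_i(j)|&\le KM^{L-i-1}(q+AM^{L-i-1}),\\ \|w_i(\cdot,j)\|&\le T^Kq,\\ |\delta H_i(j)|&\le Ku+T^Kq\Delta.\end{aligned}\tag{6}$$

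**Step 2: neurons with large initial weights.** Let $S=\Delta+\sum_{i<L}\|q_iu_i\|$. Write $\bar S$ and $\bar\Delta$ for running suprema in time. We claim that
$$\bar S\le K(\Lambda\bar\Delta+\mathcal E).\tag{7}$$
We have $|\delta D_L|\le T^K\Delta$ and, for $i<L$,
$$|\delta D_i(j)|\le KM^{L-2}u+T^Kq\|\delta D_{i+1}\|+K|B_i(j)||\delta H_i(j)|.$$
Downward induction with (6) gives
$$|\delta D_i(j)|\le KM^{L-2}(q+\Lambda)u+T^Kq^2S,\qquad\|\delta D_i\|\le T^KS.$$
Subtracting the equations for the weights into and out of neuron $j$ now yields, for almost every $t$,
$$\partial_tu\le K\varrho M^{L-2}(q+\Lambda)u+T^Kq^2S+\|\mathsf e_i(\cdot,j)\|+\|\mathsf e_{i+1}(j,\cdot)\|.$$
By Gronwall's inequality,
$$u\le\exp\big(K\Lambda(q+\Lambda)\big)\big(q^2\bar S+\epsilon_i(j)\big),\qquad\text{where }\|\epsilon_i\|_4\le\mathcal E.$$

Choose $K_2$ so large that $q^3\exp(K\Lambda(q+\Lambda))\le\exp(c_1q^2/4)$ whenever $q>K_2\Lambda$, and that
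$$\big\|\exp(c_1q^2/4)\mathbf 1_{q>K_2\Lambda}\big\|\le K\exp(-c_1K_2^2/4)\le\frac1{2L}.$$
Split $\|q_iu_i\|$ at $q=K_2\Lambda$, and use $\|\exp(c_1q^2/4)\|_4\le K$ for the term containing $\epsilon_i$. This gives $\bar S\le K\Lambda\bar\Delta+\bar S/2+K\mathcal E$, which proves (7).

**Step 3: a one-sided estimate.** We have $\delta H_i=\delta w_i\,\tilde\sigma_{i-1}+\delta w_i\,\delta\sigma_{i-1}+\tilde w_i\,\delta\sigma_{i-1}$. Pairing with $\tilde D_i$ and telescoping gives the exact identity
$$\delta y-\langle\nabla\tilde y,\delta w\rangle=\sum_{i=1}^L\big\langle\tilde B_i,\,\delta\sigma_i-\varphi_i'(\tilde H_i)\delta H_i\big\rangle+\sum_{i=2}^L\big\langle\tilde D_i,\,\delta w_i\,\delta\sigma_{i-1}\big\rangle.$$
By (5), the second sum is $O(M^{L-2}\Delta^2)$. The term $i=L$ of the first sum is $O(M^{2L-2}\Delta^2)$, and $M^{2L-2}\le KAM^{2L-4}$.

For $i<L$, (6) gives $|\tilde B_i|\le KAM^{2(L-i-1)}+KM^{L-2}q\mathbf 1_{q>A}$. The $i$-th term therefore has modulus at most
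$$KAM^{2L-4}\Delta^2+KM^{L-2}\mathbb E_J[qu^2]+T^K\mathbb E_J[q^3\mathbf 1_{q>A}]\Delta^2.$$
Here $\mathbb E_J[qu^2]\le2\Delta S$. The last coefficient is bounded, since $q$ is sub-Gaussian and $A$ is a positive power of $T$. With (7), we obtain
$$|\delta y-\langle\nabla\tilde y,\delta w\rangle|\le\Xi:=KM^{L-2}\Delta(\Lambda\bar\Delta+\mathcal E).$$
Exchanging the two systems gives the same bound with $\nabla\hat{\mathbf y}$. Hence
$$\tfrac12\partial_t\Delta^2\le-\mathbb E_Z[\delta r\,\delta y]+K\varrho\,\Xi+\|\mathsf e\|\Delta.$$
The first term is at most $K\varrho M^{2L-2}\Delta^2\le K\varrho\,\Xi$. For $\alpha>0$ this follows from Assumption B and Step 1. For $\alpha=0$ it follows from $\varrho\ge1$. Thus
$$\bar\Delta(t)\le\mathcal E+K\int_0^t\varrho M^{L-2}(\Lambda\bar\Delta+\mathcal E)\,ds.$$
Since $M^{L-2}\int_0^T\varrho\le K\Lambda$, Gronwall's inequality gives $\bar\Delta\le\exp(K\Lambda^2)\mathcal E$.

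**Step 4: conclusion.** For $K_1$ large, (c) makes the last bound smaller than $T^{-L}$, so it holds up to time $T$. On $\mathcal G$ we then have $|\delta y|\le\exp(K\Lambda^2)\mathcal E$.

Off $\mathcal G$, the output weights still move at bounded speed, so $|\delta y|\le K(T+\|\tilde w_L(0)\|)$. The variable $\|\tilde w_L(0)\|^2$ has mean at most $K$ and variance at most $K/N$. Hence
$$\mathbf E\big[|\delta y|^2\mathbf 1_{\mathcal G^c}\big]\le KT^2\mathbf P(\mathcal G^c)+K/N.$$
Together with (4) and Lemma 6, this proves Theorem 1. $\square$

## B Unstable tanh networks: Proof of Theorem 2

### B.1 Preliminaries

All our examples have finite sets $\Omega_i$, whose elements we call *types*. Neurons of one type remain identical during training. The finite network is therefore the MF limit with the masses $P_i$ replaced by empirical frequencies.

The bound $|\partial_tw_i|\le K\prod_{k>i}\max|w_k|$ shows that weights grow at most polynomially in time, uniformly in the masses. The solution is smooth in the masses, so $V^*$ exists by the delta method.

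Our data laws are invariant under $X_2\mapsto-X_2$ and have $|X_2|\le1$. We detect errors through the asymmetry
$$\mathsf a(t)=\mathbb E_Z[X_2\,\hat y(t,X)],$$
which is $1$-Lipschitz in $\hat y\in L^2$. Let $\partial_{cc'}$ be the derivative along a transfer of mass between two first-layer types. The delta method gives
$$V^*(t)\ge\sum_{c<c'}P_1(c)P_1(c')\big(\partial_{cc'}\mathsf a(t)\big)^2.\tag{8}$$

A type is *idle* if its incoming and outgoing weights start at zero. Since $\tanh0=0$, they remain zero.

**Lemma 7.** *Suppose that only one first-layer type, the seed, starts with a nonzero weight on $X_2$. Let it have mass $p$, let another type have mass at least $1/2$, and suppose $\mathsf a(t_*)\ge\eta>0$. After a suitable transfer of mass from the seed to that type,*
$$V^*(t_*)\ge\frac{\eta^2}{32p},\qquad\mathbf P\big(\|\hat{\mathbf y}(t_*)-\hat y(t_*)\|\ge\eta/2\big)\ge1-Np.$$

*Proof.* Without seeds, symmetry keeps all weights on $X_2$ at zero, so the asymmetry vanishes. Regard $\mathsf a(t_*)$ as a function of the seed mass $p'\in[0,p]$, and let $p_1$ be the largest mass at which it equals $\eta/2$. The mean value theorem in the variable $\sqrt{p'}$ gives $p'\in(p_1,p)$ with $2\sqrt{p'}\,\partial_{p'}\mathsf a\ge\eta/(2\sqrt p)$. Now (8) gives the first claim.

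At this mass $\mathsf a(t_*)\ge\eta/2$, while the finite network contains no seed with probability at least $1-Np$. $\square$

**Lemma 8.** *Let $n\le L$, $a_1,\dots,a_n\ge1$, $H_1=a_1z$ and $H_i=a_i\tanh H_{i-1}$. Write $H_n=\psi(h)$, where $h=a_1\cdots a_nz$. Uniformly in the weights:*

1. *$\psi$ is odd and is concave on $[0,\infty)$. Its first three derivatives are bounded, $0<\psi'\le\psi'(0)=1$, and $\psi'\ge c$ on $[-2,2]$.*
2. *$c\min(h,a_n)\le\psi(h)\le h$ for $h\ge0$.*
3. *The ratio $a_i\partial_{a_i}H_n/H_n$ lies in $[0,1]$, and is at least $c$ when $|h|\le2$.*

*Proof.* The map $\psi$ is the composition of the maps $h\mapsto g\tanh(h/g)$ with $g=a_{i+1}\cdots a_n\ge1$, $i<n$. This gives the first claim and the upper bound in the second. The lower bound follows by induction from $\tanh z\ge c\min(1,z)$. The ratio in the third claim equals $\prod_{i\le k<n}2H_k/\sinh(2H_k)$, and $|H_k|\le|h|$. $\square$

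Put $\rho=T^{-\alpha/2}$ and $p=\exp(-c_*\Lambda^2)$, with $\Lambda$ as in (3) and $c_*$ small. Each construction below has $|Y|\le\rho$ and $|\hat y(0)|\le2/T\le\rho$ for all seed masses up to $p$. Hence $\mathcal R(0)\le2\rho^2$. By Lemma 7, it suffices to prove that
$$\mathsf a(t_*)\ge c\rho\quad\text{for some }t_*\le T.\tag{9}$$

### B.2 The case $L\ge3$ and $\alpha\le1$

Let $n=L-1$. Here $A=\rho T$, $M=\rho\sqrt T\ge1$ and $\Lambda=AM^{n-1}$.

**Data.** Let $\kappa=1/(2n)$, and choose $k_*$ with $\Lambda\le2^{k_*}<2\Lambda$. Let $\xi$ take the values $2^{-k}$, $0\le k\le k_*$, with probabilities proportional to $2^{\kappa k}$. For $1\le\Pi\le2^{k_*}$, put $\mu=(2^{-k_*}\Pi)^\kappa$. Summing geometric series gives
$$\mathbb E\min(1,\Pi\xi)\le K\mu,\qquad\mathbb P(\tfrac12<\Pi\xi\le1)\ge c\mu,\qquad\mathbb P(\Pi\xi\le1)\ge c.\tag{10}$$
Set $Y=\rho$. With probability $1-\beta$, the input is $(\xi,0)$. With probability $\beta/2$ each, it is one of the *probes* $(-\xi,\pm1)$. We choose $\beta$, then a constant $\tau_0$, then $c_*$, each small, and finally take $T$ large.

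**Initialization.** The first layer has a main type of mass $1-p$ with weight $(1,0)$, and a seed of mass $p$ with weight $(1,p)$. Layers $2,\dots,n-1$ have one type each. Layer $n$ has an active type of mass $1/T$ and an idle type. All weights not yet specified equal $1$.

Let $\theta^0,\theta^1\in\mathbb R^3$ list the two incoming weights and the active outgoing weight of the main and seed types. Define
$$(a_1,v,a_2)=(1-p)\theta^0+p\theta^1,\qquad\zeta=\theta^1-\theta^0.$$
Let $a_3,\dots,a_n$ be the other active hidden weights, and write the active output weight as $Ab$. Then $\hat y=\rho bs$, where $s=\tanh H_n$. Put
$$G=a_2\cdots a_n,\qquad\Pi=a_1G,\qquad\chi=Gv,$$
and let $\eta_i=M^2$ for $i<n$ and $\eta_n=A^2$. In this subsection, dots denote derivatives in $\tau=t/T$. Initially $a_i=1$, $b=1/A$ and $v=p^2$.

Let $[0,\tau_*]$ be the largest initial subinterval of $[0,\tau_0]$ on which
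$$1\le a_i\le1+\sqrt{\eta_i},\quad\frac1A\le b\le\frac12,\quad\Pi\le2^{k_*},\quad|\zeta|\le p^{3/4},\quad|\chi|\le\tau_0\mu.\tag{11}$$
The loss is quadratic on this interval. We show that only the last inequality can end it.

**Step 1: reduction to one neuron per layer.** By (1), both $\theta^0$ and $\theta^1$ solve
$$\dot\theta=\mathsf D\,\mathbb E_Z\big[\phi\,\nabla_\theta\big(\theta_3\tanh(\theta_1X_1+\theta_2X_2)\big)\big],\qquad\mathsf D=\operatorname{diag}(M^2,M^2,\eta_2),$$
with the same function $\phi=b(1-bs)\,\partial s/\partial H_2$. It satisfies $|\phi|\le G/a_2$. In the coordinates $\mathsf D^{-1/2}\theta$, the Lipschitz constant of this field on the segment between the two types is at most
$$K\frac G{a_2}\big(M^2a_2+M\sqrt{\eta_2}\big)\le KM\Lambda\le K\Lambda^2/\sqrt T.$$
Hence $|\zeta|\le T^Kp\exp(K\Lambda^2/\sqrt T)<p^{3/4}$.

Expand $H_2$ and the averaged velocity around $(a_1,v,a_2)$. The linear terms cancel, and the remainders are at most $T^Kp|\zeta|^2\le p^{7/3}$. Up to errors of this size,
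$$\dot b=\partial_b\Gamma,\qquad\dot a_i=\eta_i\partial_{a_i}\Gamma,\qquad\dot v=M^2\partial_v\Gamma,\qquad\Gamma=\mathbb E_Z\big[bs-\tfrac12b^2s^2\big].\tag{12}$$
Here and below, $s=f(h)$ with $h=\Pi X_1+\chi X_2$ and $f=\tanh\circ\,\psi$, where $\psi$ is as in Lemma 8.

**Step 2: growth of all layers.** Apply Lemma 8 to $s$ and to each $a_i\partial_{a_i}s$. On the inputs $(\xi,0)$, these quantities lie in $[0,\min(1,\Pi\xi)]$, and they are at least $c$ if $\Pi\xi\in[\frac12,1]$. On the probes, their moduli are at most $\min(1,\Pi\xi)+2|\chi|$. For $i=1$, this uses $a_1\partial_{a_1}s=(h-\chi X_2)f'(h)$.

By (10), the probes contribute $O(\beta\mu)$ to $\mathbb E_Z[(1-bs)s]$ and to $\mathbb E_Z[(1-bs)a_i\partial_{a_i}s]$. The other inputs contribute an amount comparable to $\mu$. The errors in (12) are negligible, because $b,\mu\ge T^{-K}$. For small $\beta$, therefore,
$$\dot b\asymp\mu,\qquad\frac{d}{d\tau}a_i^2\asymp\eta_ib\mu.\tag{13}$$

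In particular, $b$, $a_i$ and $\mu$ increase strictly. Since $\Lambda\le A^n$, we have $\mu(0)\ge cA^{-1/2}$. So for large $T$,
$$b\le1/A+K\tau\mu\le K\tau_0\mu.\tag{14}$$
Also, (13) gives $a_i^2-1\asymp\eta_i(b^2-A^{-2})$, and hence $a_i^2\asymp1+\eta_ib^2$. It follows that
$$c\Lambda b^n\le\Pi\le K\Lambda b,\qquad c\Lambda b^{n-1}\le MG\le K\Lambda.$$
For small $\tau_0$, the upper bounds on $a_i$, $b$ and $\Pi$ in (11) are thus strict. Moreover $\mu\ge cb^{n\kappa}=c\sqrt b$, so (13) gives
$$b\ge c\tau^2,\qquad\mu\ge c\tau.\tag{15}$$

**Step 3: escape from the saddle.** With $\Phi=bf-b^2f^2/2$,
$$\partial_v\Gamma=\frac\beta2G^2v\int_{-1}^1\mathbb E\,\Phi''(-\Pi\xi+z\chi)\,dz.$$
Since $f$ is odd and has bounded derivatives,
$$\Phi''(-\Pi\xi+z\chi)=-bf''(\Pi\xi)+O(b|\chi|+b^2).$$
Both terms of $f''=\tanh''(\psi)\psi'^2+\tanh'(\psi)\psi''$ are nonpositive on $[0,\infty)$, and the first is at most $-c$ on $[\frac12,1]$. By (10), the main term has mean at least $cb\mu$. By (11) and (14), the error is $O(\tau_0b\mu)$. For small $\tau_0$, we obtain
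$$\dot v=\lambda v+O(p^{7/3}),\qquad c\Lambda^2\tau^{4n-1}\le\lambda\le K\Lambda^2.$$
The lower bound uses $\lambda\ge cM^2G^2b\mu$ and (15). The constants do not depend on $c_*$. Since $v(0)=p^2$ and $\lambda\ge0$,
$$v(\tau)\asymp p^2\exp\int_0^\tau\lambda.$$

Choose $c_*$ so that the lower bound on $\lambda$ has integral at least $3c_*\Lambda^2$ over $[0,\tau_0]$. Then $\tau_*=\tau_0$ would give $v\ge c/p$, contradicting (11). So $\tau_*<\tau_0$, and $\chi=\tau_0\mu$ at $\tau_*$.

At that time $v\ge T^{-K}$, so the upper bound on $\lambda$ forces $\tau_*\ge c$. By (15), both $b$ and $\chi$ are then at least $c$. Finally, $f'>0$ everywhere and $f'\ge c$ on $[-2,2]$, so (10) gives
$$\mathsf a=\frac{\beta\rho b}2\,\mathbb E\big[f(-\Pi\xi+\chi)-f(-\Pi\xi-\chi)\big]+O(p^2)\ge c\rho.$$
This proves (9).

### B.3 The case $L=2$ or $\alpha>1$

Here $\Lambda=A=\rho T$.

**Data.** Take $X=(\xi,X_2)$, with $X_2$ an independent uniform sign, and $Y=\rho\,y(\xi)$. Put $\Psi(u,v)=\mathbb E_Z[y(\xi)\tanh(u\xi+vX_2)]$. We claim that $\xi$ can be taken uniform on ten points of $(0,1)$, with $|y|\le1$, so that for some $c_0\in(0,1]$:

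- at $(1,0)$, we have $\Psi=c_0$, $\nabla\Psi=0$ and $\nabla^2\Psi=c_0\operatorname{diag}(-1,1)$;
- at $(1,-1)$, we have $\Psi=c_0$, $\nabla\Psi=0$ and $\nabla^2\Psi=-c_0I$.

Since $\Psi$ is even in $v$, these are ten linear conditions. It suffices to show that the corresponding ten derivatives of $\tanh(u\xi+v)+\tanh(u\xi-v)$ are linearly independent functions of $\xi$. Some evaluation matrix is then invertible, and we can solve for $y$ and rescale.

Extend a vanishing linear combination to complex $\xi$. The terms with poles on $\operatorname{Re}\xi=1$ have the form $\sum_{k=0}^2Q_k(\xi)\tanh^{(k)}(\xi-1)$. The coefficients of the polynomials $Q_k$ are the six coefficients attached to $(1,-1)$. There are infinitely many such poles, so their cancellation forces $Q_2=0$, then $Q_1=0$, then $Q_0=0$. The same argument on $\operatorname{Re}\xi=0$ handles the remaining functions $\tanh\xi$, $\xi\tanh'\xi$, $\xi^2\tanh''\xi$ and $\tanh''\xi$.

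**Initialization.** The first layer has a main type of mass $1/T$ starting at $(u,v)=(1,0)$, a seed of mass $p$ starting at $(u',v')=(1,-1)$, and an idle type. All other layers have one type. All remaining weights equal $1$.

Let $a,a'$ be the outgoing weights of the main and seed types. Then $\hat y=F(z)$, where
$$z=H_2=T^{-1}a\tanh(u\xi+vX_2)+pa'\tanh(u'\xi+v'X_2).$$
If $L=2$, then $F$ is the identity. Otherwise $\rho\sqrt T\to0$, so (2) gives $w_3,\dots,w_L=1+o(1)$ on $[0,T]$. In both cases $F(0)=0$, and for $|z|\le\rho$ we have $F'=1+o(1)$ and $\rho F''=o(1)$.

**Dynamics.** Fix a small $\delta>0$. Consider the largest initial subinterval of $[0,\delta^2T]$ on which
$$|u-1|\le\delta,\quad|v|\le\delta,\quad|(u',v')-(1,-1)|\le\delta,\quad1\le a,a'\le1+2\rho t.$$
For large $T$, on this interval $|z|\le K\delta^2\rho$, and
$$\phi:=\rho^{-1}(Y-F(z))F'(z)=y(\xi)+O(\delta^2),\qquad-\partial_z\phi\asymp1/\rho.$$
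The equations for the main type are
$$\partial_ta=\rho\,\mathbb E_Z[\phi\tanh(u\xi+vX_2)],\qquad\partial_t(u,v)=\rho a\,\mathbb E_Z[\phi\tanh'(u\xi+vX_2)X],$$
and the seed obeys the same equations. Hence $\partial_ta$ and $\partial_ta'$ equal $\rho(c_0+O(\delta^2))$. The restoring drifts of $u$ and $(u',v')$ at their boundaries have order $\delta$, while the errors have order $\delta^2$. So only the condition $|v|\le\delta$ can fail.

Split $\phi$ into its even and odd parts in $X_2$. The even part contributes $\rho av(c_0+O(\delta))$ to $\partial_tv$. The odd part of $z$, evaluated at $X_2=1$, is $O(\delta^2\rho|v|)$ plus a negative seed term of size comparable to $pa'$. Using $-\partial_z\phi\asymp1/\rho$, we get
$$\partial_tv=\rho a(\lambda v+\nu),\qquad\lambda=c_0+O(\delta),\qquad\nu\asymp pa'/\rho.$$
With $I(t)=\int_0^t\rho a\lambda\asymp\rho t+\rho^2t^2$, it follows that
$$cp(e^{I}-1)\le v\le T^Kp\,e^{I}.$$
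If $c_*$ is a small multiple of $\delta^4$, then $v$ reaches $\delta$ at a time $t_*\in[cT,\delta^2T]$. At that time $a\ge c\rho T$, so the odd part of $z$ is at least $c\rho$ at $X_2=1$. This proves (9) and completes the proof of Theorem 2. $\square$

## C A fixed problem with diverging variance: Proof of Theorem 4

Define $\kappa$ by $1-\alpha=(1+L\kappa/2)^{-1}$, so that $\kappa$ is small. Let $Y=1$ and $X=(\xi,X_2)$, where $\mathbb P(\xi\le z)=z^\kappa$ on $[0,1]$ and $X_2$ is an independent uniform sign.

First-layer weights are drawn uniformly from $\{(a_0,\kappa),(a_0,-\kappa)\}$. All other weights equal $a_0$, where $a_0\ge1/\kappa$ is large in terms of $\kappa$. In this appendix, constants are independent of $\kappa$ and $a_0$ unless marked by a subscript $\kappa$.

The negative loss is $\Phi(H_L)$, where $\Phi(h)=-\frac12(1-s)^2$ and $s=\tanh(h-1)$. We have
$$\Phi'=(1-s)(1-s^2)>0,\qquad\Phi''=-(1-s)(1-s^2)(1+3s).$$
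Since $\tanh1>1/3$, it follows that $\Phi''(0)>0$. For $h\ge0$, the functions $\Phi,\Phi',\Phi'',\varphi_L'$ are all $O(e^{-2h})$.

**Step 1: expansion in the imbalance.** Give the two first-layer types masses $(1\pm\theta)/2$. The MF limit has $\theta=0$, and the finite network has $\theta$ equal to an average of $N$ independent signs. By symmetry, take $\theta\ge0$.

Let $\vartheta^\pm\in\mathbb R^3$ list the two incoming weights and the outgoing weight of each type, with the second entry negated for type $-$. Write
$$\vartheta^\pm=(a_1,v,a_2)\pm\theta R,$$
taking $R=0$ if $\theta=0$. Let $a_3,\dots,a_L$ be the other weights. Put $G=a_2\cdots a_L$, $\Pi=a_1G$ and $\mu=\Pi^{-\kappa}$.

Define
$$g^{\rm e}(z,v)=\frac{\sinh2z}{\cosh2z+\cosh2v},\qquad g^{\rm o}(z,v)=\frac{\sinh2v}{\cosh2z+\cosh2v},$$
so that $\tanh(z\pm v)=g^{\rm e}\pm g^{\rm o}$. Put $F^{\rm e}=a_2g^{\rm e}(a_1\xi,v)$ and $F^{\rm o}=a_2g^{\rm o}(a_1\xi,v)$, viewed as functions of $(a_1,v,a_2)$. As a function of $H_2$, the negative loss is $\Psi(H_2)=\Phi(\psi(GH_2/a_2))$, with $\psi$ from Lemma 8 for the weights $a_2,\dots,a_L$. Then
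$$\partial_t\vartheta^\pm=\mathbb E_Z\big[\Psi'(H_2)(\nabla F^{\rm e}\pm X_2\nabla F^{\rm o})(\vartheta^\pm)\big].$$

Let $\iota=\theta(1+|R|)$. For $\theta<a_0^{-K_3}$, let $t_*$ be the first time at which $\iota=(a_0+t)^{-K_3}$. All weights are at most $(a_0+t)^K$. So until $t_*$, Taylor expansion gives
$$H_2=F^{\rm e}+\theta X_2\zeta+O\big((a_0+t)^K\iota^2\big),\qquad\zeta=F^{\rm o}+\nabla F^{\rm o}\cdot R.$$
Insert this in the equations and average over $X_2$. The variables $(a_1,\dots,a_L,v)$ follow the gradient ascent of $\mathbb E_Z\Psi(F^{\rm e})$, up to an error $\varepsilon_t=(a_0+t)^{K-K_3}$. For $\theta>0$,
$$\partial_tR=\mathbb E_Z\big[\Psi''(F^{\rm e})\zeta\nabla F^{\rm o}+\Psi'(F^{\rm e})\nabla^2F^{\rm e}R\big]+O\big(\varepsilon_t(1+|R|)\big).\tag{16}$$
Choose $K_3$ so large that $\varepsilon_t\max_ia_i\le\kappa^2\mu(a_0+t)^{-2}$ whenever all $a_i\ge1$.

**Step 2: growth of the weights.** We show that $a_0\le a_i\le2a_L$ and $|v|\le2\kappa$ persist until $t_*$. Assume these bounds, and write $h=\psi(Gg^{\rm e}(a_1\xi,v))$.

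The derivative
$$\partial_zg^{\rm e}=\frac{2(1+\cosh2v\cosh2z)}{(\cosh2z+\cosh2v)^2}$$
decreases in $z\ge0$ when $\cosh2v\le2$. So for $z\geq0$, the function $g^{\rm e}$ is concave and $c\min(1,z)\le g^{\rm e}\le z$. Lemma 8 gives
$$c\min(\Pi\xi,a_L)\le h\le\Pi\xi,\qquad0\le a_i\partial_{a_i}h\le h=a_L\partial_{a_L}h.$$
It also gives $a_i\partial_{a_i}h\ge c$ when $\Pi\xi\in[\frac12,1]$.

Integrating the equations for $a_i^2$ and $a_L^2$ shows that $a_i^2\le a_L^2+1$. Since $g^{\rm e}$ decreases in $|v|$, the drift of $v$ points towards zero up to $\varepsilon_t$. Hence $|v|<2\kappa$.

Put $m=\min(1,\Pi\xi)$ and $\omega=me^{-h}$. The density of $\Pi\xi$ on $(0,\Pi)$ is $\kappa\mu z^{\kappa-1}$, so
$$\mathbb E\omega\le\kappa\mu\int_0^\infty\min(1,z)e^{-cz}z^{\kappa-1}dz+e^{-ca_L}\le K\kappa\mu.\tag{17}$$
The last step holds for large $a_0$, because $\mu\ge(2a_L)^{-L}$.

We also have $\mathbb P(\Pi\xi\le1)=\mu$, $\mathbb P(\frac12\le\Pi\xi\le1)\ge c\kappa\mu$ and $h\Phi'(h)\le K\omega$. Therefore
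$$\partial_ta_i^2\asymp\kappa\mu,\qquad-\mathbb E\,\Phi(h)\asymp\mu.$$
In particular the $a_i$ increase, so the assumed bounds persist.

With $S=a_0^2+\kappa\int_0^t\mu$, we have $a_i^2\asymp S$ and $\partial_tS\asymp\kappa S^{-L\kappa/2}$. Hence
$$S\asymp_\kappa(1+t)^{1-\alpha},\qquad\mu\asymp_\kappa(1+t)^{-\alpha}.\tag{18}$$
For $\theta=0$ we have $t_*=\infty$, and this proves the claim about the risk.

**Step 3: an invariant cone.** Let $\theta>0$, $\mathbf n=(0,1,0)$ and $Q=R+v\mathbf n$, so that $Q(0)=\kappa\mathbf n$. Consider the region
$$Q_2\ge\kappa,\qquad|Q-Q_2\mathbf n|\le Q_2.$$
In this region $|v|+|R|\le KQ_2$.

The function $g^{\rm o}$ is odd in $v$, with $\partial_vg^{\rm o}(0,0)=1$. The function $g^{\rm e}$ is odd in $z$ and even in $v$. Both have bounded derivatives, and $\xi\le m$. These facts give
$$\nabla F^{\rm o}=a_2\big(\mathbf n+O(\kappa+m)\big),\qquad\zeta=a_2Q_2\big(1+O(\kappa+m)\big),$$
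$$|\nabla^2F^{\rm e}|\le Ka_2m,\qquad|\partial_vF^{\rm e}|\le Ka_2m|v|.$$
By Lemma 8 and $\psi''(0)=0$,
$$\Psi''(F^{\rm e})=(G/a_2)^2\big(\Phi''(0)\mathbf 1_{\Pi\xi\le1}+O(\omega)\big),\qquad|\Psi'(F^{\rm e})|\le K(G/a_2)e^{-h}.$$
Substitute these estimates in (16) and in the equation for $v$. Using (17), we obtain
$$\partial_tQ=\Phi''(0)\,\mu G^2Q_2\big(\mathbf n+O(\kappa)\big).$$
For small $\kappa$, this field points strictly into the region along its boundary, so the region is invariant. Since $\mu G^2\ge cS^{L-1}\partial_tS$, (18) gives
$$Q_2(t)\ge c_\kappa\exp\big(c_\kappa t^{L(1-\alpha)}\big)\qquad\text{for }t\le t_*.\tag{19}$$

**Step 4: the output.** We have $\varphi_L'(h)\psi'(Gg^{\rm e})=\varphi_L'(0)\mathbf 1_{\Pi\xi\le1}+O(\omega)$. The expansion of $H_2$ therefore gives the asymmetry
$$\mathsf a_\theta(t)=\theta\mu GQ_2\big(\varphi_L'(0)+O(\kappa)\big)\ge c\,\theta Q_2\ge c_\kappa\iota\qquad\text{for }t\le t_*.\tag{20}$$
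Here $\mu G\ge c$ because $\Pi\le2G^2$ and $\kappa\le1/2$. The MF limit has $\mathsf a_0=0$.

As $\theta\to0$, continuous dependence on the masses gives $t_*\to\infty$. Thus (19) and (20) give $\partial_\theta\mathsf a_\theta(t)|_{\theta=0}\ge c_\kappa\exp(c_\kappa t^{L(1-\alpha)})$ for every $t$. By (8), this proves the bound on $V^*$.

Finally, with probability $1-O_\kappa(N^{-1/2})$, the finite network has $1/N\le|\theta|<a_0^{-K_3}$. Until $t_*$ we have $|\theta|Q_2\le K$, so (19) forces
$$t_*\le K_\kappa(\log N)^{1/(L(1-\alpha))}.$$
At that time, (20) gives $\|\hat{\mathbf y}-\hat y\|\ge c_\kappa(a_0+t_*)^{-K_3}\ge(\log N)^{-K_\kappa}$ for large $N$. This proves Theorem 4. $\square$
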